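# Ovals and Nests in the Brown Measure of Atomic Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X=p+iq$, where $p$ and $q$ are free Hermitian operators with finitely many atoms. Zhou showed that the boundary which the Quaternionic Green's function predicts for the Brown measure of $X$ generically lies on an algebraic curve. We show that smooth boundaries obey no topological restriction. Up to isotopy, every nonempty finite arrangement of disjoint ovals bounds the support of such a Brown measure, apart from finitely many isolated points, and $q$ needs only two atoms. If $p$ has at most $n$ atoms and $q$ has two, one of weight below an absolute constant, then the maximal nesting depth of the support has order exactly $\log n$. If both operators may have $n$ atoms, depth of order $n$ occurs. We also give an example in which the predicted boundary meets the interior of the support.

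## 1. Introduction

Throughout, $(\mathcal M,\tau)$ is a tracial von Neumann algebra. Brown [Br] attached to each $X\in\mathcal M$ a probability measure on its spectrum, which plays the role of the eigenvalue distribution.

In several families where this measure is known, its support is topologically simple. For an $R$-diagonal operator it is a single ring [HL]. If $x,y$ are free and Hermitian and $y$ is semicircular, the Brown measure of $x+iy$ fills the region between two graphs [HH]. The case of a free Poisson $y$ is treated in [LNSZ]. Boundary equations for more general sums have been derived non-rigorously in [JN] and [BP]. We ask which topologies are possible for the operators studied by Zhou [Z2].

**Definition 1.1.** Let $X=p+iq$, where $p,q\in\mathcal M$ are Hermitian and free, and their laws consist of $n$ and $k$ atoms. We write $\mu$ for the Brown measure of $X$ and $\Sigma$ for its support. With $G_p(u)=\tau[(u-p)^{-1}]$, the **predicted boundary** is the closure of the set $\Omega_{p,q}$ of points $x+iy$ such that
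$$G_p\Big(x+\frac mg\Big)=g,\qquad G_q\Big(y+\frac{1-m}{ig}\Big)=ig\tag{1.1}$$
for some $m\in\mathbb R$ and $g\in\mathbb C\setminus(\mathbb R\cup i\mathbb R)$.

For $n=k=2$, the support lies on a hyperbola [Z1]. In general, Zhou proved that for fixed weights and almost all positions of the atoms, $\Omega_{p,q}$ lies on a real algebraic curve [Z2, Section 6.3]. The identification of $\overline{\Omega_{p,q}}$ with the boundary of $\Sigma$ is left there as a heuristic. We prove the following.

1. Every nonempty arrangement of ovals is isotopic to some $\overline{\Omega_{p,q}}$ with $k=2$. In these examples $\overline{\Omega_{p,q}}$ is the true boundary of $\Sigma$, up to finitely many isolated points. The examples are stable under perturbation of the atoms (Theorem 4.1).
2. Suppose that $k=2$ and that one atom of $q$ has weight below an absolute constant, as in our construction. Then a nest of $d$ components requires $n$ to be exponential in $d$, and exponentially many atoms suffice (Theorem 5.1). We do not know whether the condition on the weight can be removed.
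3. With $n=k=2d+3$, a nest of $d$ components occurs (Proposition 5.5).
4. For some atomic $p$ and $q$, the set $\Omega_{p,q}$ meets the interior of $\Sigma$ (Proposition 4.6).

The first result has an analogue for rational lemniscates, which also realize every arrangement [LL]. Our boundaries are perturbations of weighted lemniscates $\operatorname{Im}u\,|P(u)|^2=1$, where $P$ has no poles in the upper half-plane. Without the weight, the maximum principle would forbid nesting. The weight makes nesting possible, and the hyperbolic geometry it carries accounts for the exponential cost.

Section 2 collects notation and known results. Section 3 derives the description of $\Sigma$ that we need, using Lehner's invertibility criterion [Le] and matrix-valued subordination in the manner of [LNSZ]. Section 4 constructs the arrangements, and Section 5 treats nests.

## 2. Preliminaries

From now on $n\ge3$ and $k\ge2$. We write $\mathbb C^\pm$ for the open upper and lower half-planes.

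### 2.1. Brown measure

As $\epsilon\to0^+$, the functions $L_\epsilon(z)=\frac12\tau[\log(|z-X|^2+\epsilon^2)]$ decrease to a subharmonic function $L$, and $\mu=\frac1{2\pi}\Delta L$. If $\ell$ is a positively oriented Jordan curve in the resolvent set of $X$, then
$$\mu(\text{inside of }\ell)=\frac1{2\pi i}\oint_\ell\tau[(z-X)^{-1}]\,dz.\tag{2.1}$$

### 2.2. Green's function of an atomic operator

The function $F_p=1/G_p$ has the form
$$F_p(u)=u-\tau(p)-\int\frac{d\rho_p(s)}{u-s},\tag{2.2}$$
where $\rho_p$ is a positive measure on $\mathbb R$ with $n-1$ atoms. Conversely, every function of this form comes from a law with $n$ atoms. Define
$$S_p(u)=\int\frac{d\rho_p(s)}{|u-s|^2},\qquad m_p=\frac1{1+S_p},\qquad Y_p(u)=u-m_p(u)F_p(u).$$
Since $\operatorname{Im}F_p=(1+S_p)\operatorname{Im}u$, we have
$$m_p=\frac{|G_p(u)|^2}{\tau[|u-p|^{-2}]},\qquad Y_p=\frac{\tau[p|u-p|^{-2}]}{\tau[|u-p|^{-2}]}.\tag{2.3}$$
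Both functions are real, invariant under conjugation, and continuous on the Riemann sphere. The same notation is used for $q$, with variable $v$.

Let $E$ be the finite set of values $Y_p(u)+iY_q(v)$, where $u$ and $v$ run over the zeros and poles of $F_p$ and $F_q$, including $\infty$.

**Lemma 2.1.** *Consider a sequence along which $r=|F_p(u)|=|F_q(v)|$ tends to $0$ or $\infty$ and $(m_p+m_q-1)r$ is bounded. Then $(m_p+m_q-1)r\to0$, and all limit points of $Y_p+iY_q$ lie in $E$.*

*Proof.* Only the first claim for $r\to\infty$ needs comment. Near a finite pole $m_p=O(r^{-2})$, and near infinity $1-m_p=O(r^{-2})$. Thus $m_p+m_q-1$ is within $O(r^{-2})$ of an integer, and boundedness forces that integer to be $0$. ∎

### 2.3. Quaternionic Green's function

We use the subordination theorem [BMS, Theorem 2.2]. Let two Hermitian elements be free over $M_2(\mathbb C)$, with reciprocal Cauchy transforms $\mathcal F_1,\mathcal F_2$, and put $h_j(w)=\mathcal F_j(w)-w$. If $\operatorname{Im}b>0$, then the map $w\mapsto h_2(h_1(w)+b)+b$ has a unique fixed point $\omega_1$ in the matrix upper half-plane, and its iterates converge to $\omega_1$. With $\omega_2=h_1(\omega_1)+b$, the reciprocal Cauchy transform of the sum at $b$ is
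$$\mathcal F_1(\omega_1)=\mathcal F_2(\omega_2)=\omega_1+\omega_2-b.$$
This gives the quaternionic equations of [JN, Z2] in a form that involves no choice of branch.

**Lemma 2.2.** *For $z=x+iy$ and $\epsilon>0$, there is exactly one choice of $u,v\in\mathbb C^+$ and $\mathbf f\in\mathbb R^3$, with $f_3>0$, such that*
$$\begin{gathered}F_p(u)=f_1+i\sqrt{f_2^2+f_3^2},\qquad F_q(v)=f_2+i\sqrt{f_1^2+f_3^2},\\(x,y,\epsilon)=(Y_p,Y_q,0)+(m_p+m_q-1)\mathbf f.\end{gathered}\tag{2.4}$$
*It satisfies $\nabla L_\epsilon(z)=(\operatorname{Re}G_p(u),\operatorname{Re}G_q(v))$.*

*Proof.* Apply the theorem to $\sigma_1\otimes p$ and $\sigma_2\otimes q$, where $\sigma_1,\sigma_2$ are Pauli matrices. For $\mathbf w\in\mathbb R^3$ put $[\mathbf w]=w_1\sigma_1+w_2\sigma_2+iw_3$, so that $[\mathbf w]^{-1}=[\mathbf w]^*/|\mathbf w|^2$. If $w_3>0$, then (2.3) gives
$$\mathcal F_1([\mathbf w])=\frac{[\mathbf w]-Y_p(u)\sigma_1}{m_p(u)},\qquad u=w_1+i\sqrt{w_2^2+w_3^2}.$$
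The same holds for $\mathcal F_2$, with $q$ in place of $p$ and the first two coordinates exchanged.

For $b=[(x,y,\epsilon)]$, the iteration therefore preserves the matrices $[\mathbf w]$ with $w_3>0$. Writing $\mathcal F_1(\omega_1)=[\mathbf f]$ gives (2.4). Conversely, a solution of (2.4) produces the fixed point $Y_p\sigma_1+m_p[\mathbf f]$, which proves uniqueness. Finally,
$$L_\epsilon=\operatorname{Re}\,(\tfrac12\operatorname{tr}\otimes\tau)\log(b-\sigma_1\otimes p-\sigma_2\otimes q),$$
so $\nabla L_\epsilon=(f_1,f_2)/|\mathbf f|^2$. ∎

### 2.4. Ovals and nests

**Definition 2.3.** An **arrangement** is a finite union of disjoint smooth Jordan curves, called **ovals**. Its **type** is its isotopy class, which is determined by which ovals lie inside which. We write $\langle T\rangle$ for the type $T$ surrounded by one more oval, and $T_1+\dots+T_s$ for types placed side by side.

**Definition 2.4.** The **depth** of $\Sigma$ is the supremum of the lengths of sequences of components $\Sigma_1,\dots,\Sigma_d$ in which each $\Sigma_j$ lies in a bounded component of $\mathbb C\setminus\Sigma_{j+1}$.

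We use two standard facts about compact planar sets. If such a set separates two points, then one of its components does. Also, each component is enclosed by an arbitrarily close Jordan curve avoiding the set. They have the following consequences.

- **(N1)** If there are $d+1$ nested Jordan curves in $\mathbb C\setminus\Sigma$, with consecutive ones in different components, then the depth is at least $d$.
- **(N2)** If the depth is at least $d$, then there are $d-1$ nested smooth Jordan curves, lying in distinct bounded components of $\mathbb C\setminus\Sigma$, each enclosing positive mass.

## 3. Support of the Brown measure

In this section, we describe $\Sigma$ in terms of the complex curve
$$\mathcal C=\{(u,v)\in\mathbb C^2: F_p(u)=iF_q(v)\ne0,\infty\}.$$
On $\mathcal C$, put $f=F_p(u)$ and
$$Z=u+iv-f=Y_p+iY_q+(m_p+m_q-1)f.\tag{3.1}$$
Let $\mathcal C_<$ and $\Gamma$ be the subsets where $S_pS_q<1$ and $S_pS_q=1$. Equivalently, $m_p+m_q>1$ on $\mathcal C_<$ and $m_p+m_q=1$ on $\Gamma$. By Lemma 2.1, $Z$ is proper over $\mathbb C\setminus E$.

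**Proposition 3.1.** *Let $n\ge3$ and $k\ge2$.*

1. *$Z$ is injective on $\mathcal C_<\cup\Gamma$. It is locally biholomorphic at points of $\mathcal C_<$, and at points of $\Gamma$ with $u\notin\mathbb R$.*
2. *The open set $R=Z(\mathcal C_<)$ lies in the resolvent set of $X$, and there $\tau[(Z-X)^{-1}]=1/f$.*
3. *The set $\mathbb C\setminus(R\cup\Sigma)$ is finite.*
4. *$\Omega_{p,q}=Z(\Gamma\cap\{f\notin\mathbb R\cup i\mathbb R\})$.*

*Proof.* (1) For two points of $\mathcal C$, let $s_p=\int\frac{d\rho_p(s)}{(u-s)(u'-s)}$ and define $s_q$ similarly. Then $f-f'=(1+s_p)(u-u')=i(1+s_q)(v-v')$, and hence
$$\begin{aligned}(1+s_q)(Z-Z')&=(1-s_ps_q)(u-u'),\\(1+s_p)(Z-Z')&=i(1-s_ps_q)(v-v').\end{aligned}\tag{3.2}$$
If distinct points of $\mathcal C_<\cup\Gamma$ have the same image, then $s_ps_q=1$. Thus both points lie on $\Gamma$, and equality holds in the Cauchy–Schwarz inequality $|s_p|^2\le S_p(u)S_p(u')$. As $\rho_p$ has at least two atoms, $u'=\bar u$. It follows that $s_q=S_q(v)=S_q(v')$, so $v'=\bar v$. This gives $f'=\bar f=-\bar f$, which is impossible.

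The map $(u,v)\mapsto(F_p-iF_q,\ u+iv-F_p)$ has Jacobian $i\big(1-(F_p'-1)(F_q'-1)\big)$. We have $|F_q'-1|\le S_q$ and $|F_p'-1|\le S_p$, and the second inequality is strict for $u\notin\mathbb R$. This proves (1).

(2) This is Lehner's argument [Le, Section 4]. The elements $\mathring p=f(u-p)^{-1}-1$ and $\mathring q=f(iv-iq)^{-1}-1$ are centered and $*$-free, with squared $2$-norms $S_p$ and $S_q$. They satisfy
$$f(Z-X)=(u-p)(1-\mathring p\mathring q)(iv-iq).$$
By [HL, Proposition 4.1], the spectral radius of a product of two centered $*$-free elements is the product of their $2$-norms. So on $\mathcal C_<$,
$$(Z-X)^{-1}=f^{-1}(1+\mathring q)\sum_{j\ge0}(\mathring p\mathring q)^j(1+\mathring p).$$
By freeness, the trace is $1/f$.

(3) *Step 1: if (2.4) has a solution with $\epsilon=0$ and $f_3>0$, then $z\in\Sigma$.* Write
$$F_p=re^{i\theta},\qquad F_q=re^{i\phi},\qquad m_p=m,\qquad m_q=1-m.$$
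Put $\zeta_p=(F_p'-1)/S_p$ and $\zeta_q=(F_q'-1)/S_q$. Then $|\zeta_p|<1$, $|\zeta_q|\le1$ and $\zeta_q\ne1$.

Differentiating $u=Y_p+m_pF_p$ gives $(1-m_pF_p')\,du=dY_p+F_p\,dm_p$. The coefficient of $du$ equals $(1-m)(1-\zeta_p)\ne0$. Thus $(Y_p,m_p)$ are local coordinates for $u$, and
$$d\log F_p=A_p\Big(\frac{dY_p}{F_p}+dm_p\Big),\qquad A_p=\frac1{2m(1-m)}\Big(2m_p-1+\frac{1+\zeta_p}{1-\zeta_p}\Big).$$
The same holds for $q$. Writing $A_p=a+ia'$ and $A_q=b+ib'$, we obtain $a+b>0$.

Consequently $(Y_p,Y_q,m_p+m_q-1)$ are local coordinates on $\{|F_p|=|F_q|\}$. In these coordinates, the right side of the last equation of (2.4) has Jacobian $f_3\neq0$. The solution therefore extends smoothly to all nearby $(x,y,\epsilon)$. By Lemma 2.2, $\nabla L=(\operatorname{Re}G_p(u),\operatorname{Re}G_q(v))$ near $z$.

At $\epsilon=0$, the constraint $|F_p|=|F_q|$ gives
$$(a+b)r\,dm=-\operatorname{Re}(A_pe^{-i\theta})\,dx+\operatorname{Re}(A_qe^{-i\phi})\,dy.$$
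Hence
$$r^2L_{xx}=-\operatorname{Re}(A_pe^{-2i\theta})+\frac{[\operatorname{Re}(A_pe^{-i\theta})]^2}{a+b},$$
and symmetrically for $L_{yy}$. Adding and using $1-\cos^2\theta-\cos^2\phi=f_3^2/r^2$, we find
$$(a+b)r^2\Delta L=(a'\sin\theta-b\cos\theta)^2+(b'\sin\phi-a\cos\phi)^2+(a+b)^2\frac{f_3^2}{r^2}>0.$$

*Step 2: $\mathbb C=\Sigma\cup E\cup Z(\mathcal C_<\cup\Gamma)$.* Fix $z\notin E$ and let $\epsilon\to0$ in (2.4). By Lemma 2.1, a subsequence of the solutions converges, with $\mathbf f\ne0$ and $m_p+m_q\ge1$ in the limit. If $f_3>0$, Step 1 applies. If $f_3=0$, conjugate $u$ or $v$ as needed so that $F_p=f_1+if_2$ and $F_q=f_2-if_1$. This gives a point of $\mathcal C_<\cup\Gamma$ with image $z$.

*Step 3.* The curve $\mathcal C$ has finitely many singular points. Suppose that a smooth point of $\mathcal C$ lies in $\Gamma$ and has image $z\notin\Sigma\cup E$. By Step 2, part (1) and properness, $Z$ has a continuous inverse near $z$ with values in $\mathcal C_<\cup\Gamma$. This inverse is open, by invariance of domain. So $\log S_p+\log S_q$ has a local maximum on $\mathcal C$. This is impossible, because both terms are subharmonic and $\log S_p$ is strictly subharmonic in $u$.

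(4) In (1.1), put $f=1/g$, $u=x+mf$ and $v=y-i(1-m)f$. Then $(u,v)\in\mathcal C$ and $Z=x+iy$. Taking imaginary parts gives $m=m_p$ and $1-m=m_q$. The converse follows from the definitions of $Y_p$ and $Y_q$. ∎

## 4. Boundary of the Brown measure

The goal of this section is the following result.

**Theorem 4.1.** *For every nonempty type $T$, there are free Hermitian $p$ and $q$, with finitely many atoms and two atoms respectively, such that:*

1. *$\overline{\Omega_{p,q}}$ is an arrangement of real analytic ovals of type $T$;*
2. *$\Sigma$ consists of these ovals, the points inside an odd number of them, and at most finitely many other points.*

*One weight of $q$ can be made arbitrarily small. Both properties persist under small changes of the positions and weights of the atoms.*

The proof has three parts:

1. Realize every type by a weighted lemniscate.
2. Build $p$ and $q$ so that $\Gamma$ is a perturbation of such a lemniscate.
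3. Transfer the result to $\Sigma$ using Proposition 3.1.

### 4.1. Weighted lemniscates

Let $\sigma(u)=(u-i)/(u+i)$. Let $\mathcal H$ be the space of rational functions that vanish at infinity and have all their poles in $\mathbb C^-$. For $P\in\mathcal H$ and $u\in\mathbb C^+$, put
$$N_P(u)=\operatorname{Im}u\,|P(u)|^2=\tfrac14(1-|\sigma|^2)\,|(u+i)P(u)|^2.$$
We say that $P$ **realizes** $T$ if $1$ is a regular value of $N_P$ and $\{N_P=1\}$ has type $T$. This property survives uniformly small changes of $(u+i)P$ on $\mathbb C^+$. Replacing $(u+i)P$ by a Taylor polynomial in $\sigma$, we may assume that $P$ has no pole other than $-i$.

**Lemma 4.2.** *Suppose that $T_1,\dots,T_s$ are realized. Then there are $P\in\mathcal H$, a finite Blaschke product $B$ of $\mathbb C^+$, and $0<r_0<r<1$ such that:*

- *(a) $B(\infty)=1$, and every pole of $P$ is a pole of $B$;*
- *(b) $\{|B|\le r\}$ is a union of disjoint closed Jordan domains $D_1,\dots,D_s$, and $B'\ne0$ on their boundaries;*
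- *(c) $N_P\le1/100$ wherever $|B|\ge r_0$, the value $1$ is regular for $N_P$, and $\{N_P=1\}\cap D_j$ has type $T_j$.*

*In particular, $T_1+\dots+T_s$ is realized.*

*Proof.* Let $P_j$ realize $T_j$, with no pole other than $-i$. Choose $r_0<r<1$ so that every $N_{P_j}$ is at most $(10s)^{-2}$ where $|\sigma|\ge r_0$. For large $\lambda>0$, put
$$P(u)=\sum_{j=1}^sP_j(u-j\lambda),\qquad B(u)=\prod_{j=1}^s\sigma(u-j\lambda).$$
If $|B|\ge r_0$, then every factor has modulus at least $r_0$, so $N_P\le1/100$. If $|B|\le r$, then $|\sigma(u-j\lambda)|\le r^{1/s}$ for some $j$. As $\lambda\to\infty$, we have $B(u+j\lambda)\to\sigma(u)$ and $P(u+j\lambda)\to P_j(u)$ locally uniformly. The remaining claims follow from the stability of regular level sets. ∎

Fix such data, and put $r_1=\sqrt r$ and $K=\{|B|\le r_1\}$. The next lemma adds one oval around each $T_j$.

**Lemma 4.3.** *Let $h$ be holomorphic and zero-free near $K$. Let $\mathcal Q_M(u,\cdot)$ be real quadratic forms on $\mathbb C$ whose coefficients converge in $C^1(K)$ to those of $\operatorname{Im}u\,|\cdot|^2$. Put*
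$$\mathcal E_M(u)=\mathcal Q_M\big(u,\ P+h(B/r)^M\big).$$
*For large integers $M$, the value $1$ is regular for $\mathcal E_M$ on $K$, and $\{\mathcal E_M=1\}$ has type $\langle T_1\rangle+\dots+\langle T_s\rangle$. Its ovals converge to those of $\{N_P=1\}\cup\{|B|=r\}$.*

*Proof.* On $\{|B|\le r_0\}$, we have $\mathcal E_M\to N_P$ in $C^1$. This accounts for the ovals of $T_1,\dots,T_s$.

Write $y=\operatorname{Im}u$ and $w=h(B/r)^M$. On the rest of $K$ we have $\sqrt y|P|\le0.1$, so $\mathcal E_M=1$ forces $0.8\le\sqrt y|w|\le1.2$. In particular $|B|=r+O(1/M)$.

Use $\log|B|$ and $\arg B$ as coordinates in a fixed thin collar of $\partial D_j$. At any solution of $\mathcal E_M=1$ in this collar,
$$\frac{\partial\mathcal E_M}{\partial\log|B|}=2My\operatorname{Re}\big(\overline{(P+w)}\,w\big)+o(M)\ge2(0.8)(0.7)M+o(M)>0.$$
Also $\mathcal E_M<1$ on the inner edge of the collar and $\mathcal E_M>1$ on its outer edge. So each arc of constant $\arg B$ contains exactly one solution, and these solutions form one regular oval. ∎

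**Proposition 4.4.** *Every type is realized by a function in $\mathcal H$.*

*Proof.* The functions $0$ and $3/(u+i)$ realize the empty type and a single oval. By induction and Lemma 4.2, it suffices to realize $\langle\langle T_1\rangle+\dots+\langle T_s\rangle\rangle$ when the $T_j$ are realized. Take
$$\tilde P=P+\frac{(B/r)^M}{u+i}$$
with $M$ large. Lemma 4.3 describes its level set in $K$.

Outside $K$, the function $(u+i)\tilde P$ has modulus at least $\frac12(r_1/r)^M$, and its logarithmic derivative with respect to $\sigma$ is $O(M)$. So wherever $N_{\tilde P}=1$ outside $K$, the quantity $1-|\sigma|$ is exponentially small, and $\partial N_{\tilde P}/\partial|\sigma|<0$. Finally, $N_{\tilde P}>1$ on a fixed circle of constant $|\sigma|$ surrounding $K$, while $N_{\tilde P}=0$ at $|\sigma|=1$. Hence there is exactly one further oval, and it surrounds $K$. ∎

### 4.2. Constructing $p$ and $q$

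This subsection uses only property (a). Put $\eta=r^M$ and $P^*(u)=\overline{P(\bar u)}$. For large $M$, define
$$W=\frac{\eta P+B^M}{1+\eta P^*B^M}.$$
This is the formula from a standard proof of Carathéodory's theorem on approximation by Blaschke products.

By (a), $P^*B^M$ is holomorphic on $\mathbb C^+$ and bounded there by $\sup_{\mathbb R}|P|$. Also $|W|=1$ on $\mathbb R$. Thus $W$ is a Blaschke product, of degree $n=M\deg B$ by Rouché's theorem. At infinity,
$$W=1-2i\gamma/u+O(u^{-2}),$$
where $\gamma$ is the sum of the imaginary parts of its zeros. Comparison with the expansion of $B^M$ shows that $\gamma\asymp M$.

Let $\delta=2\eta\sqrt\gamma$, which tends to $0$. Define the laws of $p$ and $q$ by
$$F_p(u)=i\gamma\,\frac{1+W(u)}{1-W(u)},\qquad F_q(v)=v-\frac{\delta^2}{v-\gamma}.\tag{4.1}$$
Both are real rational maps that preserve $\mathbb C^+$ and are asymptotic to the identity, so they have the form (2.2). The operator $p$ has $n$ atoms. The operator $q$ has two atoms, and $\tau(q^2)=\delta^2$. One of its atoms exceeds $\gamma$, so that atom has weight at most $\delta^2/\gamma^2$.

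**Lemma 4.5.** *For large $M$, there is a real analytic function $\mathcal E_M$ on $K$, of the form in Lemma 4.3 with $h=1$, with the following properties.*

1. *The coordinate $u$ maps $\Gamma$ bijectively onto $\{\mathcal E_M=1\}$.*
2. *It maps $\mathcal C_<$ bijectively onto $\mathbb C\setminus\{\mathcal E_M\le1\}$, with the zeros and poles of $F_p$ removed.*
3. *At points of $\mathcal C_<\cup\Gamma$, the function $u$ is a local coordinate on $\mathcal C$, and $|Z-u|\le\delta$.*

*Proof.* Write $v=\gamma+\delta\omega$. Then $S_q=|\omega|^{-2}$ and $Z=u+i\delta/\omega$. The equation of $\mathcal C$ becomes
$$\omega-\frac1\omega=\xi(u),\qquad \xi=\frac{\sqrt\gamma\,W}{\eta(1-W)}.$$
Its roots are $\omega_+$ and $-1/\omega_+$, where $|\omega_+|\ge\max(1,|\xi|/2)$. With $y=\operatorname{Im}u$, we also have
$$1+S_p=\frac{\gamma(1-|W|^2)}{y\,|1-W|^2}.\tag{4.2}$$

*Inside $K$.* Since $W\to0$ uniformly near $K$, we have $yS_p/\gamma\to1$ in $C^1(K)$. In particular $S_p>1$, so only $\omega_+$ can satisfy $S_pS_q\le1$. The map $\omega\mapsto\omega-1/\omega$ takes circles about $0$ to ellipses. Therefore $|\omega_+|^2-S_p$ has the sign of $\mathcal E_M-1$, where
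$$\mathcal E_M=\frac{(\operatorname{Re}\xi)^2}{S_p(1-1/S_p)^2}+\frac{(\operatorname{Im}\xi)^2}{S_p(1+1/S_p)^2}.$$
Now $\xi/\sqrt\gamma$ equals $P+(B/r)^M$ times a holomorphic factor tending to $1$. So $\mathcal E_M$ has the required form.

*Outside $K$.* On the closed upper half-plane, $|dW/d\sigma|\le CM$. Hence
$$|1-W|\le\frac{CM}{|u+i|},\qquad1-|W|^2\le CMy.$$
Fix $u_0\in K$. For real $s$ we have $|u-s|\le C|u+i||u_0-s|$. Since $S_p(u_0)>1$, this gives $1/S_p(u)\le C|u+i|^2$. Together with (4.2), these bounds yield
$$\max(S_p,1/S_p)\le\frac{CM^2}{|1-W|^2}\qquad(\operatorname{Im}u\ge0).$$
In the upper half-plane outside $K$, we have $|W|\ge r_1^M/2$. For the lower half-plane, use $S_p(\bar u)=S_p(u)$ and $|\xi(\bar u)|=\sqrt\gamma/(\eta|1-W(u)|)$. We obtain
$$\frac{\max(S_p,1/S_p)}{|\xi|^2}\le CM^2(r/r_1)^{2M}<\frac14\qquad\text{outside }K.\tag{4.3}$$
Thus, outside $K$, the root $\omega_+$ has $S_pS_q<1$ and the other root has $S_pS_q>1$.

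This proves (1) and (2). It also shows that $|\omega|>1$ on $\mathcal C_<\cup\Gamma$, which gives (3). ∎

### 4.3. Proof of Theorem 4.1

Write $T=\langle T_1\rangle+\dots+\langle T_s\rangle$. Apply Proposition 4.4 and Lemma 4.2, and define $p,q$ by (4.1) with $M$ large.

By Lemmas 4.3 and 4.5, $u(\Gamma)$ is an analytic arrangement of type $T$ in $\mathbb C^+$. The distances between its ovals stay bounded below as $M\to\infty$. By Proposition 3.1(1), $Z$ embeds $\Gamma$. Since $|Z-u|\le\delta\to0$, the winding numbers of the ovals about one another are unchanged. So $Z(\Gamma)$ has type $T$.

On $\Gamma$ we have $\operatorname{Im}f>0$. The function $\operatorname{Re}F_p$ has finitely many zeros on each oval. Otherwise it would vanish on that oval by analyticity, and then identically by the maximum principle. Proposition 3.1(4) now gives $\overline{\Omega_{p,q}}=Z(\Gamma)$.

By properness, $\partial R\subset Z(\Gamma)\cup E$. So each component of $\mathbb C\setminus(Z(\Gamma)\cup E)$ lies in $R$ or is disjoint from it. The function $S_pS_q-1$ changes sign across $\Gamma$. By Proposition 3.1(1) and properness, $R$ therefore occupies exactly one side of each oval. As $R$ contains a neighborhood of infinity, the description of $\Sigma$ follows from Proposition 3.1(3).

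It remains to check stability. Every law with two atoms is a translate of one of the form in (4.1). The left side of (4.3) extends continuously to the poles of $F_p$, including infinity, jointly in $u$ and the parameters. So the bound by $1/4$ is an open condition on the laws. The same is true of the inequality $S_p>1$ on $K$, and of the regularity and type of $\{\mathcal E_M=1\}$. These conditions and the smallness of $\delta$ are all that the proof uses. ∎

### 4.4. A counterexample to the boundary heuristic

**Proposition 4.6.** *There are free Hermitian $p$ and $q$, with finitely many atoms and two atoms respectively, such that $\Omega_{p,q}$ contains an interior point of $\Sigma$.*

*Proof.* Apply Section 4.2 with $B=\sigma$, $r=3/4$ and $P=c/(u+i)$, where $c\in[1,3]$. On the disc $D=\{|\sigma|\le1/2\}$, we have $\mathcal E_M\to c^2(1-|\sigma|^2)/4$, uniformly in $c$. For large $M$, continuity gives a value of $c$ for which $\max_D\mathcal E_M=1$. Let $u_M$ be a maximum point. Then $c\to2$ and $u_M\to i$.

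The point $u_M$ lifts to $\Gamma$. Since $W(u_M)/\eta\to-i$, we have $F_p(u_M)\notin\mathbb R\cup i\mathbb R$. So its image under $Z$ belongs to $\Omega_{p,q}$, and this image tends to $i$.

On the other hand, Lemma 4.5 shows that $R$ misses $\{|\sigma|\le1/4\}$. By Proposition 3.1(3), this neighborhood of $i$ lies in $\Sigma$. ∎

## 5. Nests in the Brown measure

In this section, we determine how many atoms a deep nest requires in the class of operators constructed above.

**Theorem 5.1.** *There are absolute constants $b_0,c,C>0$ with the following properties.*

1. *If $p$ has $n\ge3$ atoms and $q$ has two atoms, one of weight at most $b_0$, then $\Sigma$ has depth at most $C\log n$.*
2. *For every large $n$, there is such a pair in which $p$ has at most $n$ atoms and $\Sigma$ has depth at least $c\log n$.*

To prove (1), we count the solutions of $F_p(u)=i$ enclosed by successive rings. A ring around $N$ solutions must enclose hyperbolic area at least of order $N$. It is therefore long, and a long ring must contain many new solutions.

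### 5.1. Preliminary reductions

After a real dilation and a translation of $X$, we may assume that $q$ is a projection of trace $b\le b_0$. Then $\Sigma\subset\{0\le\operatorname{Im}z\le1\}$. Put $\kappa=\sqrt{b/(1-b)}$ and $t=\kappa v/(v-1)$. On $\mathcal C$, direct computation gives
$$\begin{gathered}\frac if=G_q=1-2b+\sqrt{b(1-b)}\Big(t-\frac1t\Big),\qquad Z=u+\frac{i\kappa t}{1+\kappa t},\\Y_q=\frac{|t|^2}{1+|t|^2},\qquad S_q=\Big|\frac{t-\kappa}{1+\kappa t}\Big|^2.\end{gathered}\tag{5.1}$$
Define
$$\Phi(t)=\frac{|t|^2}{1+|t|^2}-\operatorname{Re}\frac{\kappa t}{1+\kappa t}=(1-m_q)\operatorname{Im}f.$$
By (3.1),
$$\Xi:=\operatorname{Im}Z-Y_q=\operatorname{Im}u-\Phi(t)=(m_p+m_q-1)\operatorname{Im}f.\tag{5.2}$$
Through $Z^{-1}$, we regard these quantities as functions on $R$. We will use small absolute constants $t_0$, $c_0$ and $b_0$, chosen in that order.

**Lemma 5.2.** *Let $U$ be a bounded component of $\mathbb C\setminus\Sigma$ containing a Jordan curve $\ell$ that encloses positive mass. Then $U\subset R$, and on $U$ we have $|t|^2\le2c_0$ and $0<\operatorname{Im}u\le2c_0$. Moreover, $\Xi$ is positive on $U$ and tends to $0$ at $\partial U$.*

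*Proof.* We may take $\ell$ smooth and contained in $R$. Write $y=\operatorname{Im}z$, so that $0<y<1$ on $U$. By Lemma 2.1 and (5.2), $\Xi$ extends continuously by $0$ to $\overline U\setminus R$. In particular, $t$ extends across the finite set $U\setminus R$ as a holomorphic function without zeros. As a function of $t$, $Y_q$ is strictly subharmonic for $|t|<1$ and strictly superharmonic for $|t|>1$.

*Case 1: $y\le c_0$ on $U$.* The maximum principle gives $|t|^2\le2c_0$. Thus $\Xi$ is superharmonic, and it is not identically zero because $t$ is nonconstant. Hence $\Xi>0$. All the conclusions now follow from (5.1) and (5.2).

*Case 2: $y\ge1-c_0$ on $U$.* In the same way, $|t|>1$ and $\Xi<0$, so $u\in\mathbb C^-$. Throughout $\mathbb C^-$ we have $\operatorname{Re}(i/F_p)<0$, whereas $|t|=1$ would give $\operatorname{Re}G_q=1-2b>0$. So the root of the first equation of (5.1) with $|t|>1$ is holomorphic on $\mathbb C^-$, and so is the form $dZ/f$. By (2.1), $\ell$ encloses no mass, a contradiction.

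*Case 3: neither holds.* The outer boundary of $U$ is connected, so it meets $\{c_0\le y\le1-c_0\}$. Below, constants depend only on $c_0$, and $o(1)$ refers to $b\to0$.

Near a point of $\partial U$ with $c_0/2\le y\le1-c_0/2$, we have $|t|\asymp1$. Hence $u=z+O(\kappa)$ and $F_p(u)=i+O(\kappa)$. Write
$$\frac{F_p(u)-i}{F_p(u)+i}=\prod_j\frac{u-z_j}{u-\bar z_j},\qquad z_j\in\mathbb C^+.$$
Expansion at infinity gives $\sum\operatorname{Im}z_j=1$. For $\operatorname{Im}u\ge c_0/4$, a factor with $\operatorname{Im}z_j<c_0/8$ has modulus at least $\exp(-3\operatorname{Im}z_j/\operatorname{Im}u)$. Together, these factors contribute at least $e^{-12/c_0}$. There are at most $8/c_0$ other factors, so one of them is $o(1)$.

This part of $\partial U$ is therefore covered by at most $8/c_0$ discs of radius $o(1)$. By connectedness, the outer boundary has diameter $o(1)$, and so does $U$. The maximum principle now gives $|t|\asymp1$ on all of $U$. Thus $f,u\in\mathbb C^+$ and $\operatorname{Re}G_q(v)>0$, which also forces $\operatorname{Re}v>0$. In the identity
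$$\frac{dZ}f=G_p(u)\,du-\frac{df}f+\frac{dv}v-b\,\frac{dt}t,$$
the first three terms are consequently exact. By (2.1), $t$ has winding number at most $-1$ along any Jordan curve in $U\cap R$ that encloses positive mass.

The function $\Psi=\log\frac y{1-y}-\log|t|^2$ is positive on $U\cap R$ and vanishes on $\overline U\setminus R$. Take a small positive regular value, and let $\ell'$ be the outer boundary of the component of the superlevel set that contains $\ell$. Then
$$0\ge\oint_{\ell'}\partial_n\Psi\ge4\pi+\int_{\text{inside }\ell'}\Delta\log\frac y{1-y}=4\pi-o(1).$$
This is a contradiction when $b_0$ is small. ∎

### 5.2. Auxiliary functions

For a given $f$, the first equation of (5.1) has roots $t$ and $-1/t$. Let $J$ be the set of $f$ for which both have modulus at least $t_0$. The map $f\mapsto i/f$ takes $J$ onto a small filled ellipse containing $1$. So $J$ is a closed Jordan domain in $\mathbb C^+$ containing $i$. The smaller root $t(f)$ maps the complement of $J$ in the sphere conformally onto $\{|t|<t_0\}$. On $\mathbb C^+\setminus J$, we have $0<\Phi(t(f))\le2t_0^2$.

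**Lemma 5.3.** *There is an absolute constant $A$ such that the functions $H_\pm(s)=\log(s+\kappa^2/4)\pm As$ increase on $[0,2t_0^2]$, and $H_\pm(\Phi(t(f)))$ extend from $\mathbb C^+\setminus J$ to smooth functions $\varphi_\pm$ on $\mathbb C^+$ satisfying*
$$\pm\Delta\varphi_\pm\ge0\ \text{ off }J,\qquad-5\pi\le\int_J\Delta\varphi_\pm\le-3\pi,\qquad\varphi_+\ge H_+(2c_0)+1\ \text{ on }J.$$

*Proof.* Put $s=|t|+\kappa$, which is small. We have
$$\Phi+\frac{\kappa^2}4=\Big|t-\frac\kappa2\Big|^2+e(t),\qquad e(t)=\operatorname{Re}\frac{\kappa^2t^2}{1+\kappa t}-\frac{|t|^4}{1+|t|^2},$$
with $|\nabla^je|\le Cs^{4-j}$ for $j\le2$. Where $\Phi\ge0$, it follows that $|t-\kappa/2|\asymp s$. There, $\log(\Phi+\kappa^2/4)$ differs from the harmonic function $\log|t-\kappa/2|^2$ by a function with gradient $O(s)$ and Laplacian $O(1)$. Since $\Delta\Phi\ge3$, a large absolute $A$ gives the required signs.

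The outward flux of $H_\pm(\Phi)$ through $|t|=t_0$ is $4\pi+O(At_0^2)$. The outward flux through $\partial J$ is its negative. A small $t_0$ therefore gives both the integral bounds and the monotonicity. Finally, $\Phi\ge t_0^2/2$ on $\partial J$. If $c_0\le t_0^2/100$ and $b_0$ is small, the extension can be chosen to satisfy the last inequality. ∎

### 5.3. The upper bound on the depth

Suppose that the depth is at least $d\ge2$. Take curves $\ell_1,\dots,\ell_{d-1}$ as in (N2), ordered outward, and let $U_j$ be the component of $\mathbb C\setminus\Sigma$ containing $\ell_j$.

By Lemma 5.2, $t=t(F_p(u))$ on each $U_j$. So $u$ determines $Z$ and is injective on $\bigcup U_j$. Also $S_q<1$ there, by (5.1). In the identity
$$\frac{Z-Z'}{u-u'}=\frac{1-s_ps_q}{1+s_q}$$
from (3.2), both the numerator and the denominator on the right thus have positive real part. It follows that $u$ preserves the winding number of each $\ell_j$ about points of the other components. In particular, $V_j=u(U_j)$ lies inside $u(\ell_{j+1})$.

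By the argument principle, every point of $J$ has the same number $N_j\le n$ of preimages under $F_p$ inside $u(\ell_j)$. We have $N_1\ge1$. Otherwise $dZ/f$ would extend holomorphically inside $u(\ell_1)$, and $\ell_1$ would enclose no mass.

**Proposition 5.4.** *There is an absolute constant $c>0$ such that $N_{j+1}\ge(1+c)N_j$ for $1\le j\le d-2$.*

*Proof.* Give the half-plane $\{\operatorname{Im}u>-\kappa^2/4\}$ its hyperbolic metric $|du|/(\operatorname{Im}u+\kappa^2/4)$, with area form $d\mathsf a$. Distances and discs refer to this metric. On $\mathbb C^+$, put
$$\chi_\pm=\varphi_\pm\circ F_p-H_\pm(\operatorname{Im}u).$$
As a measure, $\Delta\chi_\pm$ is $d\mathsf a$ plus the pullback of $\Delta\varphi_\pm$. By Lemma 5.2, both functions are negative on each $V_j$, and they vanish on $\partial V_j$ for $j\le d-2$.

*Area.* As in the proof of Lemma 5.2, there is a level curve $\ell'\subset V_j$ of $\chi_-$ that surrounds $u(\ell_j)$ and has $\partial_n\chi_-\ge0$. Green's formula and Lemma 5.3 give
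$$\mathsf a(\text{inside of }\ell')\ge3\pi N_j.\tag{5.3}$$

*Energy.* Let $\mathcal A$ be the annulus between $u(\ell_j)$ and $u(\ell_{j+1})$, and put $N=N_{j+1}-N_j$. The set $J^*=\mathcal A\cap F_p^{-1}(J)$ is compact and covers $J$ exactly $N$ times, so it has at most $N$ components. We have $\chi_+<0$ on $\partial\mathcal A$. Since $\operatorname{Im}u\le2c_0$ on $\mathcal A$, we also have $\chi_+\ge1$ on $J^*$.

Let $g=\min(\max(\chi_+,0),1)$ on $\mathcal A$, and $g=0$ elsewhere. Then
$$\int|\nabla g|^2=-\int g\,\Delta\chi_+\le5\pi N.$$
Hardy's inequality $\int g^2d\mathsf a\le4\int|\nabla g|^2$ gives
$$\int g^2d\mathsf a+\int|\nabla g|^2\le25\pi N.\tag{5.4}$$

*Length.* The outer boundary of $V_j$ lies in $\mathcal A$. Let $\zeta$ be a point of it. We claim that the disc $D(\zeta,2)$ either contains a component of $J^*$, or contributes at least an absolute constant to the left side of (5.4). Suppose that it contains no component.

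If $J^*$ meets $\overline{D(\zeta,1)}$, then $g=1$ somewhere on every circle about $\zeta$ with radius in $[1,2]$.

Otherwise we use the nondegeneracy argument from the obstacle problem [Ca]. The function $\beta=2\log\cosh(\frac12\operatorname{dist}(\cdot,\zeta))$ has Laplacian $d\mathsf a$. Thus $\chi_+-\beta$ is subharmonic on $\mathcal A\cap D(\zeta,1)$. It vanishes at $\zeta$ and is negative on $\partial\mathcal A$. By the maximum principle, $g\ge2\log\cosh\frac14$ somewhere on every circle about $\zeta$ with radius in $[\frac12,1]$.

On each of these circles, $\max g^2\le C\int(g^2+|\partial_sg|^2)\,ds$. Integrating over the radii proves the claim.

By the claim and (5.4), a maximal $4$-separated subset of the outer boundary has at most $CN$ points. The discs of radius $5$ about these points cover the outer boundary. Their union, with its holes filled in, contains the inside of $\ell'$ and has perimeter at most $C'N$. In the hyperbolic plane, the area of a bounded region is at most its perimeter. So (5.3) gives $3\pi N_j\le C'N$. ∎

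Hence $(1+c)^{d-2}\le N_{d-1}\le n$, which proves Theorem 5.1(1).

### 5.4. A matching example

*Proof of Theorem 5.1(2).* Fix a large integer $\Lambda$ and let $d\to\infty$. Apply the construction of Section 4.2 with
$$B=\sigma,\qquad P=\frac{30}{u+i}\sum_{j=1}^d\Lambda^{j/2}\sigma^{\Lambda^j},\qquad r=e^{-\Lambda^{-d-1}},\qquad M=\Lambda^{3d}.$$
The data now depend on $d$, so we check the estimates used in Lemma 4.5. The functions $P$ and $P^*B^M$ are polynomials in $\sigma$ whose degrees and coefficients are at most exponential in $d$. On the other hand, $\eta=e^{-\Lambda^{2d-1}}$ and $r_1^M=\sqrt\eta$. Hence, for large $d$:

- $\gamma\sim M$ and $|dW/d\sigma|\le2M$;
- $W\to0$ and $\operatorname{Im}u=O(\Lambda^{d+1})=o(\gamma)$ on $K$;
- $|W|\ge r_1^M/2$ on $\mathbb C^+\setminus K$.

With $u_0=i$, the proof of Lemma 4.5 gives its three conclusions. It also gives $\mathcal E_M=(1+o(1))\operatorname{Im}u\,|P+(\sigma/r)^M|^2$, uniformly on $K$.

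Consider the circle $|\sigma|=e^{-s}$, where $\Lambda^{-d}\le s\le\Lambda^{-1}$. The term $(\sigma/r)^M$ is negligible there. The $j$th term of $\sqrt{\operatorname{Im}u}\,P$ has modulus between $15$ and $22$ times $\sqrt{s\Lambda^j}\,e^{-s\Lambda^j}$.

At $s=\Lambda^{-j}$, this term exceeds $5$ and the others sum to $O(\Lambda^{-1/2})$. So these $d$ circles lift to $\mathcal C_<$. Their images under $Z$ are Jordan curves in $R$, within distance $\delta$ of the circles.

For $\frac12\le s\Lambda^{j+1/2}\le2$, with $1\le j<d$, all the terms together are $O(\Lambda^{-1/4})$. So $\mathcal E_M<1$ on these annuli. Since $\delta$ is much smaller than their widths, neighborhoods of their middle circles miss $R$. These circles therefore lie in $\Sigma$.

By (N1), the depth is at least $d-1$. The operator $p$ has $\Lambda^{3d}$ atoms, and the smaller weight of $q$ tends to $0$. ∎

### 5.5. When $p$ and $q$ both have many atoms

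The logarithmic bound fails if the number of atoms of $q$ is unrestricted.

**Proposition 5.5.** *For every $d\ge1$, there are free Hermitian $p$ and $q$ with the same law, consisting of $2d+3$ atoms, such that $\Sigma$ has depth at least $d$.*

*Proof.* Let $\varepsilon>0$ be small, and allow constants to depend on $d$. Put $s_j=\varepsilon^{2j}$, $a_0=1-\varepsilon$, and $a_j=9\cdot10^{-j}\varepsilon$ for $1\le j\le d$. Take the centered law whose measure $\rho$ in (2.2) gives mass $a_js_j^2/2$ to each of $\pm s_j$, for $0\le j\le d$. With $\Theta(w)=\frac12(|w-1|^{-2}+|w+1|^{-2})$, we have
$$\frac{F(u)}u=1+\sum_j\frac{a_j}{1-u^2/s_j^2},\qquad S(u)=\sum_ja_j\Theta(u/s_j).$$

For $|u|\asymp\varepsilon^{2j+1}$, both $F(u)/u-1$ and $S(u)$ equal $1-10^{-j}\varepsilon+O(\varepsilon^2)$. By Rouché's theorem, the circle $|u|=\varepsilon^{2j+1}$ lifts to a closed curve in $\mathcal C_<$ on which
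$$v=-iu\,(1+O(\varepsilon^2)),\qquad Z=\big(10^{-j}\varepsilon+O(\varepsilon^2)\big)u.$$
For $0\le j\le d$, the images are nested Jordan curves in $R$. By (N1) and Proposition 3.1, it remains to show that consecutive lifts lie in different components of $\mathcal C_<$.

Consider a point of $\mathcal C_<$ with $|u|,|v|\le\varepsilon$. Both $S(u)$ and $S(v)$ are at least $1-O(\varepsilon)$, so both are at most $1+O(\varepsilon)$. Hence all the values $\Theta(u/s_j)$ and $\Theta(v/s_j)$ are bounded. Since $|1-w^2|^{-1}\le\Theta(w)$, the equation $F(u)=iF(v)$ gives $v=-iu(1+O(\varepsilon))$.

For $|w|^2=1/2$,
$$\frac{\Theta(w)+\Theta(iw)}2=\frac{1-|w|^8}{(1-|w|^2)|1-w^4|^2}\ge\frac65.$$
So if our point had $|u|=s_j/\sqrt2$ with $j\ge1$, we would obtain
$$S(u)S(v)\ge1+2\varepsilon\,10^{-j}\Big(\frac{54}5-10\Big)-O(\varepsilon^2)>1,$$
a contradiction. By continuity, a path in $\mathcal C_<$ that starts on the $j$th lift keeps $|u|<s_j/\sqrt2$ and $|v|<s_j$. It cannot reach the $(j-1)$st lift. ∎
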